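# Support Vector Machines for Additive Models: Maximum Bias and the Exact Breakdown Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Support vector machines (SVMs) with additive kernels are consistent when the regularization parameter $\lambda$ tends to zero suitably. Christmann and Hable bounded their bias under a fraction $\varepsilon$ of gross errors by a multiple of $\varepsilon/\lambda$. We determine how far this bound can be improved for quantile regression with Gaussian kernels.

Let $N^N=1/\lambda$. For univariate components and uniform inputs there is a sharp threshold $\varepsilon^*=1/(\kappa N^2)$, where $\kappa$ is an asymptotic Nikolskii constant. Below it, the maximum bias has exact order $\varepsilon N^2$ and the SVM stays consistent. Above it, the maximum bias is $\lambda^{-1+\sqrt{\varepsilon^*/\varepsilon}+o(1)}$, and outliers at one point make the SVM diverge at this rate on almost all of the input space. Dependent inputs, multivariate components and semiparametric models are covered. For median regression we also let the number $s$ of components grow. The threshold does not move while $s=o(N^2)$, and it equals $\sqrt{2/\pi}/(N\sqrt s)$ for $s\gg N^2$.

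## 1 Introduction

An additive model describes a regression function as a sum $f_1(x_1)+\dots+f_s(x_s)$. Christmann and Hable (2010) fit such models by the SVM

$$\arg\min_{f\in H}\ \frac1n\sum_{i=1}^n\rho\big(f(x_i)-y_i\big)+\lambda\|f\|_H^2,$$

where $H$ is the reproducing kernel Hilbert space (RKHS) of a sum of kernels $k=k_1+\dots+k_s$. In their examples, $\rho$ is the pinball loss and the nonparametric components have Gaussian kernels of fixed width.

They prove consistency for suitable $\lambda_n\to0$. They also show that a fraction $\varepsilon$ of gross errors moves the SVM by at most a multiple of $\|k\|_\infty^2\varepsilon/\lambda$. This protects consistency only if $\varepsilon=o(\lambda_n)$. Moreover, the bound grows with each added kernel, so it favours a single Gaussian kernel over an additive one.

Bounds of order $\varepsilon/\lambda$ appear in Christmann and Steinwart (2007) and Christmann, Van Messem and Steinwart (2009). The factor $1/\lambda$ persists in the more general stability bounds of Köhler and Christmann (2022). Hable and Christmann (2011) show that qualitative robustness is lost when $\lambda_n\to0$, without locating the amount of contamination responsible. Kanamori, Fujiwara and Takeda (2014) compute the breakdown point of a different, trimmed SVM for classification. Christmann and Zhou (2016) give learning rates for additive kernels on clean data.

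In finite-dimensional linear models, the breakdown of $L_1$-regression is known to depend on how strongly the model functions can concentrate in $L_1$ (He et al., 1990; Mizera and Müller, 1999). Benyamini, Kroó and Pinkus (2012) connect this concentration with Nikolskii inequalities, and Kane, Karmalkar and Price (2017) use the squared-degree factor between the $L_1$ and uniform norms in robust polynomial regression. We build on this idea. The effective degree $\log(1/\lambda)/\log\log(1/\lambda)$ of a Gaussian RKHS is familiar from its covering numbers (Kühn, 2011).

We are not aware of matching upper and lower bounds for the maximum bias of these SVMs as $\lambda\to0$. This paper gives such bounds at every distribution of a regular additive model, together with the exact contamination level at which consistency is lost. They reverse the ranking suggested above. For $s$ real inputs, a single Gaussian kernel tolerates a fraction of order $N^{-2s}$, and the additive kernel a fraction of order $N^{-2}$.

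Section 2 fixes notation and Section 3 states the results. Section 4 applies them to the simulation design of Christmann and Hable, and Section 5 discusses their scope. The Appendix contains the proofs.

## 2 Background on support vector machines and polynomials

The pinball loss at level $\tau\in(0,1)$ is given by $\rho(t)=\max\{(1-\tau)t,-\tau t\}$. Changing the sign of the response exchanges $\tau$ and $1-\tau$, so we take $\tau\ge1/2$. For a distribution $\mathrm P$ on $\mathcal X\times\mathbb R$, the shifted risk and the SVM are

$$\mathcal R_{\mathrm P}(f)=\int\big(\rho(f(x)-y)-\rho(-y)\big)\,d\mathrm P,\qquad T_\lambda(\mathrm P)=\arg\min_{f\in H}\ \mathcal R_{\mathrm P}(f)+\lambda\|f\|_H^2 .$$

For a bounded continuous kernel the minimizer exists and is unique (Christmann, Van Messem and Steinwart, 2009). With $\|k\|_\infty^2=\sup_xk(x,x)$, comparison with $f=0$ gives

$$\|T_\lambda(\mathrm P)\|_H\le\tau\|k\|_\infty/\lambda,\qquad \|T_\lambda(\mathrm P)\|_\infty\le\tau\|k\|_\infty^2/\lambda. \tag{1}$$

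If $k_j$ has RKHS $H_j$, then $H=H_1+\dots+H_s$, and $\|f\|_H^2$ is the minimum of $\sum_j\|f_j\|_{H_j}^2$ over all decompositions of $f$ (Christmann and Hable, 2010, Theorem 2).

Write $f_\lambda=T_\lambda(\mathrm P)$ and $f_{\varepsilon,\mathrm Q}=T_\lambda((1-\varepsilon)\mathrm P+\varepsilon\mathrm Q)$. The *maximum bias* is

$$b(\varepsilon,\lambda)=\sup_{\mathrm Q}\|f_{\varepsilon,\mathrm Q}-f_\lambda\|_\infty,$$

where $\mathrm Q$ ranges over all distributions on $\mathcal X\times\mathbb R$. Theorem 5 of Christmann and Hable (2010) yields

$$b(\varepsilon,\lambda)\le2\tau\|k\|_\infty^2\,\varepsilon/\lambda. \tag{2}$$

On any cube $[-1,1]^d$, let $\mu$ be the uniform distribution and $\mathbf 1=(1,\dots,1)$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to $\mu$, and degree means total degree. Define the *Nikolskii constant*

$$\Lambda_d(m)=\max\Big\{\tau p(\mathbf 1):\ p\text{ a polynomial of degree at most }m,\ \int\rho(p)\,d\mu\le1\Big\}.$$

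**Proposition 1.** *The limit $\kappa_d=\lim_{m\to\infty}\Lambda_d(m)/m^{2d}$ exists in $(0,\infty)$. It depends only on $d$ and $\tau$.*

For $d=1$ and $\tau=1/2$ this is known. Then $\kappa_1$ is the asymptotic $L_1$–$L_\infty$ Nikolskii constant of the two-dimensional sphere, and $0.2820<\kappa_1<0.3822$ (Dai, Gorbachev and Tikhonov, 2019).

## 3 Maximum bias in additive models

### 3.1 Model and assumptions

**Main assumptions.**

(i) $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_s$ with $\mathcal X_j=[-1,1]^{d_j}$. Each block is either *Gaussian*, with $k_j(x,x')=\exp(-\gamma_j^{-2}|x-x'|^2)$, or *polynomial*, with $H_j$ the space of all polynomials up to some fixed degree. At least one block is Gaussian, and $d$ is the largest dimension of a Gaussian block.

(ii) The input distribution $\mathrm P_{\mathcal X}$ has a continuous, strictly positive $\mu$-density $w$, with marginal densities $w_j$.

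(iii) $Y=f^*(X)+U$ with $f^*=f_1^*+\dots+f_s^*$. For Gaussian blocks, $f_j^*$ is the restriction of a $C^d$ function. For polynomial blocks, $f_j^*\in H_j$. The conditional distribution functions $F_x$ of $U$ form a tight family and satisfy $F_x(0)=\tau$. They have densities which are at most $C_0$ everywhere and at least $c_0>0$ on $[-c_0,c_0]$.

No moment of $Y$ is required. The case $s=1$ is the ordinary Gaussian SVM.

Let $w_*$ be the smallest value of $w_j$ at a vertex of $\mathcal X_j$, over all Gaussian blocks with $d_j=d$. Fix a vertex $z^*$ of $\mathcal X$ one of whose blocks attains this minimum. For $\lambda\in(0,1)$ define $N>1$ and $\varepsilon^*=\varepsilon^*(\lambda)$ by

$$N^N=\frac1\lambda,\qquad \varepsilon^*=\frac{w_*}{\kappa_dN^{2d}}. \tag{3}$$

Thus $N\sim\log(1/\lambda)/\log\log(1/\lambda)$. Let $\mathrm Q^*$ be the Dirac distribution at $(z^*,y^*)$, for any $y^*\ge\|k\|_\infty^2/\lambda$. Limits refer to $\lambda\to0$, and $\varepsilon$ may depend on $\lambda$.

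### 3.2 Robustness and breakdown

Below $\varepsilon^*$, the factor $1/\lambda$ in (2) can be replaced by $N^{2d}$, and by nothing of smaller order.

**Theorem 2 (Below the threshold).** *Under the main assumptions, $\|f_\lambda-f^*\|_\infty\to0$, and the following hold.*

*(a) For each $\delta\in(0,1)$ there are $c,C,\lambda_0>0$ such that, for $\lambda\le\lambda_0$ and $0\le\varepsilon\le(1-\delta)\varepsilon^*$,*

$$c\,\varepsilon N^{2d}\le b(\varepsilon,\lambda)\le C\,\varepsilon N^{2d},\qquad \sup_{\mathrm Q}\|f_{\varepsilon,\mathrm Q}-f^*\|_2\le CN^{-d}.$$

*(b) Suppose also that $d=1$, that $\mathrm P_{\mathcal X}=\mu$, and that $U$ is independent of $X$ with a density which is continuous at $0$ and has value $\varphi_0$ there. Let $s_G$ be the number of Gaussian blocks. If $0<\varepsilon=o(\varepsilon^*)$, then*

$$b(\varepsilon,\lambda)\sim\frac{\tau s_G}{\varphi_0}\,\varepsilon N^2 .$$

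Just above $\varepsilon^*$, the bias jumps from a constant to a power of $1/\lambda$.

**Theorem 3 (Above the threshold).** *Under the main assumptions, let $\varepsilon/\varepsilon^*\to a\in(1,\infty]$ and put $\alpha=1-a^{-1/(2d)}$. Then*

$$b(\varepsilon,\lambda)=\lambda^{-\alpha+o(1)},$$

*and*

$$\frac{\log|f_{\varepsilon,\mathrm Q^*}(X)|}{\log(1/\lambda)}\longrightarrow\alpha\qquad\text{in }\mathrm P_{\mathcal X}\text{-probability}. \tag{4}$$

In particular, the exponent of $\lambda$ in (2) is attained as soon as $\varepsilon/\varepsilon^*\to\infty$. By (4), the damage is global. The distance $d_0(f,f^*)=\int\min\{1,|f-f^*|\}\,d\mathrm P_{\mathcal X}$, in which Christmann and Hable prove consistency, tends to its largest possible value $1$. Clipping the fit at a level above $\|f^*\|_\infty$ does not restore consistency.

### 3.3 Consistency under contamination

Let $\mathbb D_n$ be the empirical distribution of the first $n$ terms of an i.i.d. sequence from $\mathrm P$. The same threshold governs outliers which are chosen after inspection of the sample.

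**Theorem 4.** *Under the main assumptions, let $\lambda_n\to0$, with $\lambda_n\ge n^{-\beta}$ for some $\beta<1/2$ and all large $n$. Then, almost surely,*

$$\sup_{\varepsilon,\mathrm Q}\big\|T_{\lambda_n}((1-\varepsilon)\mathbb D_n+\varepsilon\mathrm Q)-T_{\lambda_n}((1-\varepsilon)\mathrm P+\varepsilon\mathrm Q)\big\|_\infty\to0. \tag{5}$$

*Let $\hat f_n$ be the SVM after $n'$ points have been added to the sample, where $n'/(n\varepsilon^*(\lambda_n))\to a$. Almost surely:*

*(a) If $a<1$, then $\|\hat f_n-f^*\|_2\to0$ uniformly over all choices of the added points. If $a=0$, the same holds for $\|\hat f_n-f^*\|_\infty$.*

*(b) If $a>1$ and all added points equal $(z^*,y^*)$, then $\hat f_n$ satisfies (4).*

### 3.4 Many components

An outlier at a vertex pulls on all Gaussian components at once, which explains the factor $s_G$ in Theorem 2(b). Nevertheless, the number of components does not appear in (3). The next theorem shows how large it must be to affect the threshold. There is no restriction on how fast $s$ may grow.

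**Theorem 5.** *Let $\tau=1/2$, let $s$ and $\mathrm P$ depend on $\lambda$, and let $k$ be the sum of $s$ univariate Gaussian kernels of one fixed width. Assume that $X$ is uniform on $[-1,1]^s$ and that $Y=f^*(X)+U$. Assume also that $\|f^*\|_1$ stays bounded and that the conditional laws of $U$ are tight, uniformly in $x$ and $\lambda$. Take $z^*=\mathbf 1$, and suppose that one of the following cases applies:*

$$\varepsilon^*=\frac1{\kappa_1N^2},\ \ q=2\quad\text{if }\frac s{N^2}\to0;\qquad\qquad \varepsilon^*=\frac{\sqrt{2/\pi}}{N\sqrt s},\ \ q=1\quad\text{if }\frac s{N^2}\to\infty .$$

*Let $\varepsilon/\varepsilon^*\to a\in[0,\infty)$. If $a<1$, then $\sup_{\mathrm Q}\|f_{\varepsilon,\mathrm Q}\|_1=O(1)$. If $a>1$, then $b(\varepsilon,\lambda)=\sqrt s\,\lambda^{-\alpha+o(1)}$ and (4) holds, both with $\alpha=1-a^{-1/q}$.*

## 4 Example

Christmann and Hable (2010, Section 4.1) simulate median regression with uniform inputs on $[0,1]^2$, the function $f^*(x)=7+5x_1^2+\sin(5x_2)\cos(17x_2)$, and Cauchy errors, which we take to be standard. After an affine change of inputs, the main assumptions hold for all three of their SVMs. Their choice $\lambda_n=0.05\,n^{-0.45}$ gives $N\sim0.45\log n/\log\log n$.

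| Kernel | Threshold $\varepsilon^*$ | Maximum bias for $\varepsilon=o(\varepsilon^*)$ |
|---|---|---|
| bivariate Gaussian | $1/(\kappa_2N^4)$ | of order $\varepsilon N^4$ |
| Gaussian + Gaussian | $1/(\kappa_1N^2)$ | $\sim\pi\varepsilon N^2$ |
| polynomial + Gaussian | $1/(\kappa_1N^2)$ | $\sim\frac\pi2\varepsilon N^2$ |

The bound (2) tends to zero only for $o(n^{0.55})$ outliers, and it is twice as large for the second kernel as for the first. Now add $\lfloor n/(\log n)^3\rfloor$ outliers. By Theorem 4, both additive SVMs converge uniformly to $f^*$, wherever the outliers lie. If they all lie at $(z^*,y^*)$, the bivariate Gaussian SVM has absolute value $n^{0.45+o(1)}$ outside a set of vanishing measure.

Knowing that the first component is a polynomial halves the sensitivity to small contamination, but leaves the threshold unchanged.

## 5 Discussion

The proofs give the following interpretation. For $\theta<1$, the penalty allows a polynomial of degree $\theta N$ to enter the fit with amplitude about $\lambda^{\theta-1}$. Outliers can exploit this degree once $\varepsilon\theta^{2d}>\varepsilon^*$. The smallest such $\theta$ produces the exponent $\alpha$.

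The influence function which Christmann and Hable (2010) derive for the pinball loss from their Theorem 6 has order $1/\lambda$. This does not conflict with Theorem 2. Their hypothesis $\mathrm P([t,t+a]\mid x)\le ca^{1+\xi}$ forces zero conditional mass near the SVM, as one sees by subdividing the interval. It therefore excludes assumption (iii).

Our results concern SVMs with fixed kernel widths, and they are not lower bounds for all estimators. The widths enter only through lower-order terms. These decay very slowly, so (3) should not be used as a numerical approximation at moderate sample sizes. We have not treated the critical case $a=1$ or the crossover $s\asymp N^2$.

## Appendix: Proofs

The symbol $\mathbb E$ denotes expectation over $X\sim\mathrm P_{\mathcal X}$, and *centred* means having $\mu$-integral zero. Norms with respect to $\mu$ and $\mathrm P_{\mathcal X}$ are equivalent. Constants $c,C>0$ and $o(1)$ terms may depend on the model and on fixed auxiliary parameters. They never depend on $\mathrm Q$ or on the functions being bounded. In the setting of Theorem 5, the constants do not depend on $s$.

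Let $\Pi_m$ be the space of sums $\sum_jp_j(x_j)$, where $p_j$ is a polynomial of degree at most $m$ for Gaussian blocks and $p_j\in H_j$ for polynomial blocks. With the Legendre polynomials $\ell_i$, the kernel $\sum_{i\le m}(2i+1)\ell_i(x)\ell_i(x')$ reproduces univariate polynomials of degree at most $m$ and is bounded by $(m+1)^2$. Hence, on $[-1,1]^d$,

$$\|p\|_\infty\le(m+1)^{2d}\|p\|_1\qquad(\deg p\le m). \tag{6}$$

Put $|g|_\rho=\sup_z\rho(-g(z))$. Since $\rho$ is subadditive,

$$(1-\tau)\|g\|_\infty\le|g|_\rho\le\tau\|g\|_\infty,\qquad \mathcal R_{\mathrm Q}(f)-\mathcal R_{\mathrm Q}(f+g)\le|g|_\rho. \tag{7}$$

With $\phi_x(t)=\int_0^t(F_x(v)-\tau)\,dv$ we have $\mathcal R_{\mathrm P}(f)=\mathbb E[\phi_X(f-f^*)-\phi_X(-f^*)]$. For each $\eta\in(0,1)$, tightness gives $(1-\eta)\rho(t)-C_\eta\le\phi_x(t)\le\rho(t)$. Together with subadditivity this yields, for a larger $C_\eta$,

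$$(1-\eta)\mathbb E\rho(f)-C_\eta\le\mathcal R_{\mathrm P}(f)\le\mathbb E\rho(f). \tag{8}$$

Finally, put

$$J(f)=(1-\varepsilon)\mathcal R_{\mathrm P}(f)+\lambda\|f\|_H^2,\qquad J^*(f)=J(f)-\varepsilon\tau f(z^*).$$

Then $f_{\varepsilon,\mathrm Q}$ minimizes $J+\varepsilon\mathcal R_{\mathrm Q}$. By (1), $f_{\varepsilon,\mathrm Q^*}(z^*)<y^*$, so $J+\varepsilon\mathcal R_{\mathrm Q^*}$ agrees with $J^*$ near $f_{\varepsilon,\mathrm Q^*}$. By convexity, $f_{\varepsilon,\mathrm Q^*}$ minimizes $J^*$.

*Proof of Proposition 1.* We adapt the Fejér periodization that is customary for trigonometric Nikolskii constants. For $r\in\mathbb N$ and $x=\cos\vartheta$ let

$$t_r(x)=\cos r\vartheta,\qquad \Phi_r(\vartheta)=\Big(\frac{\sin(r\vartheta/2)}{r\sin(\vartheta/2)}\Big)^2,\qquad W_r(x)=\Big(\frac{\sin r\vartheta}{r\sin\vartheta}\Big)^2\Phi_r(\vartheta).$$

Then $W_r$ is a polynomial of degree $3r-3$, with $0\le W_r\le W_r(1)=1$ and $W_r(x)\le2/(r^2(1-x))$. We have $W_r(\cos\vartheta)|\sin\vartheta|\le r^{-1}|\sin r\vartheta|\Phi_r(\vartheta)$ and $\sum_{i=0}^{r-1}\Phi_r(\vartheta+2\pi i/r)=1$. So, for $g\ge0$,

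$$\int g(t_r)W_r\,d\mu\le\frac1{4r}\int_0^{2\pi/r}g(\cos r\vartheta)|\sin r\vartheta|\,d\vartheta=r^{-2}\int g\,d\mu. \tag{9}$$

On a cube, write $W_r(x)=\prod_iW_r(x_i)$. If $\deg p\le m$, then $p(t_r(x_1),\dots,t_r(x_d))W_r(x)$ has degree at most $r(m+3d)$ and value $p(\mathbf 1)$ at $\mathbf 1$. Applying (9) in each variable gives $\Lambda_d(r(m+3d))\ge r^{2d}\Lambda_d(m)$. Since $\Lambda_d$ is nondecreasing,

$$\liminf_m\frac{\Lambda_d(m)}{m^{2d}}\ge\sup_m\frac{\Lambda_d(m)}{(m+3d)^{2d}}\ge\limsup_m\frac{\Lambda_d(m)}{m^{2d}}.$$

The supremum is positive, and it is finite by (6). $\square$

The first lemma compares $H$ with $\Pi_m$. It holds under the main assumptions and in the setting of Theorem 5. Write $\|g\|_\circ=\|g\|_2+s^{-1/2}\|g\|_\infty$.

**Lemma 6.** *Fix $0<\theta<\theta'$ and put $m=\lfloor\theta N\rfloor$. For small $\lambda$:*

*(a) For each $f\in H$ there is $p\in\Pi_m$ with $\|f-p\|_\circ\le\lambda^{\theta/2-o(1)}\|f\|_H$.*

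*(b) For each $p\in\Pi_m$ there is $f\in H$ with $\|f\|_H\le\lambda^{-\theta'/2}\|p\|_2$ and $\|f-p\|_\circ\le\lambda^{(\theta'-\theta)/4}\|p\|_2$.*

*(c) Each $p\in\Pi_m$ satisfies $\|p\|_\infty\le\sqrt s\,\lambda^{-o(1)}\|p\|_2$.*

*Proof.* Write $p=\sum p_j$ with all but one term centred. The terms are orthogonal, so (6) gives $(\sum\|p_j\|_\infty^2)^{1/2}\le Cm^{2d}\|p\|_2$. This proves (c). For centred $g_j$ we have $\|\sum g_j\|_\circ\le2(\sum\|g_j\|_\infty^2)^{1/2}$. Polynomial blocks need no approximation. It therefore suffices to treat one Gaussian block in the supremum norm, with a centred error. Note that $m^m=\lambda^{-\theta+o(1)}$ and $C^m=\lambda^{-o(1)}$.

Let $e(x)=\exp(-|x|^2/\gamma^2)$. The Gaussian RKHS consists of the functions

$$f(x)=e(x)\sum_\nu a_\nu x^\nu\qquad\text{with}\qquad\|f\|^2=\sum_\nu a_\nu^2\,\nu!\,(\gamma^2/2)^{|\nu|}<\infty$$

(Steinwart, Hush and Scovel, 2006).

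(a) By the Cauchy–Schwarz inequality, $|f(\zeta x)|\le\|f\|\exp(2|\zeta|^2|x|^2/\gamma^2)$ for $\zeta\in\mathbb C$. Cauchy's estimates on $|\zeta|=2\sqrt m$ show that the Taylor polynomial of degree $m$ has error at most $C^mm^{-m/2}\|f\|$ on the cube. Adding a constant centres the error and at most doubles it.

(b) A polynomial $g$ of degree at most $m'$ has coefficient vector of norm at most $C^{m'}\|g\|_\infty$, as its Chebyshev expansion shows. Thus $\|eg\|\le C^{m'}(m')^{m'/2}\|g\|_\infty$. Take

$$l=\lfloor(\theta'-\theta)N/3\rfloor,\qquad g(x)=p(x)\sum_{i\le l}\frac{(|x|^2/\gamma^2)^i}{i!},\qquad m'=m+2l.$$

Then $\|eg\|\le\lambda^{-(\theta+2\theta')/6-o(1)}\|p\|_\infty$, and

$$\|eg-p\|_\infty\le\frac{C^{l+1}}{(l+1)!}\|p\|_\infty=\lambda^{(\theta'-\theta)/3-o(1)}\|p\|_\infty .$$

Subtracting a multiple of $e$ centres the error and changes these bounds by constant factors. Both exponents leave room to absorb all factors $\lambda^{-o(1)}$. $\square$

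The next lemma shows that the Nikolskii constant of $\Pi_m$ is asymptotically that of its worst block. Let $I=[-1,(1-\tau)/\tau]$. Checking $t=\pm1$ and using $\tau\ge1/2$, one finds

$$h\in MI\quad\Longrightarrow\quad\rho(-th)\le M\rho(t)\ \text{ for all }t\in\mathbb R. \tag{10}$$

**Lemma 7.** *Let assumptions (i) and (ii) hold.*

*(a) Fix $\eta>0$. For all large $m$ and every $z\in\mathcal X$ there is a function $h$ on $\mathcal X$, with values in $(1+\eta)\kappa_dw_*^{-1}m^{2d}I$, such that $\mathbb E[hp]=p(z)$ for all $p\in\Pi_m$ and $\mathbb E|h|\le C_\eta$.*

*(b) There are $p\in\Pi_m$ with $p(z^*)=1$, $\|p\|_\infty\le C$ and $\mathbb E\rho(p)\le(1+o(1))\tau w_*/(\kappa_dm^{2d})$ as $m\to\infty$.*

*Proof.* (a) *Step 1: one block, at the point $\mathbf 1$.* Consider a Gaussian block $j$. Take a small $\eta'>0$, and put $r=\lceil\eta'm\rceil$ and $\Lambda=\Lambda_{d_j}(m+3d_jr)$. On polynomials of degree at most $m+3d_jr$, the functional $\tau p(\mathbf 1)$ is dominated by the sublinear functional $\Lambda\int\rho(p)\,d\mu$. The Hahn–Banach theorem in $L_1(\mu)$ gives a function $u$ with values in $\Lambda I$ and $\int pu\,d\mu=p(\mathbf 1)$ for these polynomials. Hence $\int p\,uW_r\,d\mu=p(\mathbf 1)$ whenever $\deg p\le m$.

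*Step 2: moving the point.* We use the classical Legendre translation, as Arestov and Deikalova (2015) do for Nikolskii inequalities:

$$S_zg(x)=\frac1\pi\int_0^\pi g\big(xz+\sqrt{1-x^2}\sqrt{1-z^2}\cos\vartheta\big)\,d\vartheta .$$

Project a uniform point of the two-dimensional sphere onto two unit vectors with inner product $z$. The two projections are exchangeable and have law $\mu$, and $S_z$ is the conditional expectation operator between them. So $S_z$ is positive, symmetric with respect to $\mu$, and fixes constants. It maps polynomials to polynomials without raising the degree, and $S_zp(1)=p(z)$. On cubes we use tensor products.

Put $h_j=S_{z_j}(uW_r)/w_j$ and $V=S_{z_j}W_r$. Then $\mathbb E[h_jp]=p(z_j)$ for polynomials $p(x_j)$ of degree at most $m$, and $h_j(x)\in(\Lambda V(x)/w_j(x))I$. By (9), $\mathbb E|h_j|\le\Lambda r^{-2d_j}\le C$.

Each univariate factor $v$ of $V$ has values in $[0,1]$, degree at most $3r-3$, and $\int v\,d\mu\le r^{-2}$. Thus $v(\cos\vartheta)\sin\vartheta$ has at most $6r$ nonzero Fourier coefficients, each of modulus at most $r^{-2}$. This gives $v(x)\sqrt{1-x^2}\le6/r$. Hence $V\to0$ outside any neighbourhood of the vertices, uniformly in $x$ and $z_j$. If $d_j=d$, it follows that $\sup V/w_j\le(1+o(1))/w_*$. If $d_j<d$, then $\Lambda=o(m^{2d})$.

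For a polynomial block, let $h_j\in H_j$ represent evaluation at $z_j$ in $L_2(w_j\mu)$. It is bounded uniformly in $z_j$. With $\eta'$ small and $m$ large, every $h_j$ now takes values in $(1+\eta/2)\kappa_dw_*^{-1}m^{2d}I$, and $\mathbb Eh_j=1$, $\mathbb E|h_j|\le C$.

*Step 3: combining the blocks.* We need $h$ with $\mathbb E[h\mid X_j]=h_j$ for all $j$. Simply adding the $h_j$ could multiply the range by $s$, so we place their large values on disjoint sets. Let

$$A_j=\{x:|h_j(x_j)|>m^d\},\qquad G_j=A_j\setminus\bigcup_{i\ne j}A_i,\qquad h^0=\sum_jh_j1_{G_j}.$$

The $G_j$ are disjoint, so $h^0$ obeys the same range bound as the $h_j$. Markov's inequality gives $\mathrm P_{\mathcal X}(A_j)\le Cm^{-d}$. The residuals are

$$r_j:=h_j-\mathbb E[h^0\mid X_j]=h_j\,\mathrm P_{\mathcal X}(G_j^c\mid X_j)-\sum_{i\ne j}\mathbb E[h_i1_{G_i}\mid X_j].$$

Since $w$ is bounded above and below, the last sum is bounded, and $\mathrm P_{\mathcal X}(G_j^c\mid X_j)\le Cm^{-d}$ on $A_j$. Therefore $\|r_j\|_\infty\le Cm^d$ and $\mathbb E|r_j|\le C$. All $r_j$ have the same mean $\bar r=1-\mathbb Eh^0$. Consequently

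$$h^1=\frac1w\Big(\sum_jr_jw_j-(s-1)\bar r\Big)$$

satisfies $\mathbb E[h^1\mid X_j]=r_j$, $\|h^1\|_\infty\le Cm^d$ and $\mathbb E|h^1|\le C$. As $0$ is interior to $I$, the function $h=h^0+h^1$ has the required properties.

(b) Let block $j$ attain $w_*$ at $z_j^*$, and reflect coordinates so that $z_j^*=\mathbf 1$. Put $r=\lfloor\sqrt m\rfloor$. Let $p_0$ be extremal for $\Lambda_d(m-3dr)$, scaled so that $p_0(\mathbf 1)=1$, and let $p=p_0W_r$ as a function of $x_j$. Then

$$\mathbb E\rho(p)\le\sup(W_rw_j)\,\frac{\tau}{\Lambda_d(m-3dr)}.$$

Here $\sup(W_rw_j)\to w_*$, because $W_r\le1$ and $W_r\to0$ uniformly away from $\mathbf 1$. Proposition 1 gives the bound on $\mathbb E\rho(p)$, and (6) then gives $\|p\|_\infty\le C$. $\square$

*Proof of Theorem 2.* Fix $\theta,\eta>0$ and put $M=(1+\eta)\theta^{2d}/\varepsilon^*$. Let $h$ be given by Lemma 7(a) for $m=\lfloor\theta N\rfloor$. It has values in $MI$, and $\mathbb Eh^2\le CM$. By Lemma 6(a), $|g(z)-\mathbb E[hg]|\le\lambda^{\theta/2-o(1)}\|g\|_H$ for $g\in H$. For $R>0$, apply (10) on $\{|g|>R\}$ and the Cauchy–Schwarz inequality on its complement. This gives

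$$|g|_\rho\le M\,\mathbb E[\rho(g);|g|>R]+C\big(M\,\mathbb E[g^2;|g|\le R]\big)^{1/2}+\lambda^{\theta/2-o(1)}\|g\|_H. \tag{11}$$

*Step 1: the uncontaminated SVM.* By Jackson's theorem, a $C^d$ function can be approximated uniformly on a cube within $o(m^{-d})$ by polynomials of degree $m$ (see Bagby, Bos and Levenberg, 2002). Lemma 6(b), with $\theta=1/4$ and $\theta'=1/2$, then provides $\tilde f\in H$ with $\|\tilde f-f^*\|_\infty=o(N^{-d})$ and $\lambda\|\tilde f\|_H^2\le C\lambda^{1/2}$.

Let $\omega(t)=\min\{t^2,|t|\}$. Assumption (iii) gives $c\,\omega(t)\le\phi_x(t)\le Ct^2$. Comparing $f_\lambda$ with $\tilde f$, we obtain

$$\mathbb E\omega(f_\lambda-f^*)+\lambda\|f_\lambda\|_H^2=o(\varepsilon^*).$$

Since $\omega(t+t')\le4\omega(t)+4\omega(t')$, the function $g=f_\lambda-\tilde f$ satisfies $\mathbb E\omega(g)+\lambda\|g\|_H^2=o(\varepsilon^*)$. Now (11), with $\theta=2$ and $R=1$, shows $\|g\|_\infty\to0$. So $u=f_\lambda-f^*$ satisfies $\|u\|_\infty\to0$ and $\|u\|_2=o(N^{-d})$.

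*Step 2: an expansion.* Define

$$\psi_x(t)=\int_0^t\big(F_x(u(x)+v)-F_x(u(x))\big)\,dv,\qquad \mathcal E(g)=(1-\varepsilon)\mathbb E\psi_X(g)+\lambda\|g\|_H^2\ge0.$$

Optimality of $f_\lambda$ means $2\lambda\langle f_\lambda,g\rangle_H=-\mathbb E[(F_X(u)-\tau)g]$ for all $g\in H$. Hence

$$J(f_\lambda+g)-J(f_\lambda)=\mathcal E(g)-\varepsilon\,\mathbb E[(F_X(u)-\tau)g]=\mathcal E(g)+o(1)\,\varepsilon\|g\|_\infty. \tag{12}$$

*Step 3: the upper bounds in (a).* Let $g=f_{\varepsilon,\mathrm Q}-f_\lambda$. By (7) and (12),

$$\mathcal E(g)\le(1+o(1))\,\varepsilon|g|_\rho. \tag{13}$$

Choose $\theta>1$ and $\eta>0$ with $(1-\delta)(1+\eta)\theta^{2d}\le1-\delta/2$, so that $\varepsilon M\le1-\delta/2$. We have $|\psi_x(t)-\phi_x(t)|\le2C_0\|u\|_\infty|t|$. By tightness there is therefore an $R$ such that $(1-\varepsilon)\psi_x(t)\ge(1-\delta/4)\rho(t)$ for $|t|>R$ and small $\lambda$. The lower density bound gives $\psi_x(t)\ge ct^2$ on any fixed bounded interval. So (11) and (13) imply

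$$|g|_\rho\le\frac{M\mathcal E(g)}{1-\delta/4}+C\sqrt{M\mathcal E(g)}\le\Big(1-\frac\delta4+o(1)\Big)|g|_\rho+C\sqrt{\varepsilon M|g|_\rho}.$$

Thus $\|g\|_\infty\le C\varepsilon/\varepsilon^*$. In particular $g$ is bounded, and (13) gives $\|g\|_2^2\le C\mathcal E(g)\le C\varepsilon^*$. With Step 1, this proves both upper bounds.

*Step 4: the lower bound in (a).* Lemmas 7(b) and 6(b), with $\theta=1/4$ and $\theta'=1/2$, provide $v\in H$ with $v(z^*)\to1$, $\|v\|_\infty\le C$ and $\|v\|_2^2+\lambda\|v\|_H^2\le C\varepsilon^*$. Since $\psi_x(t)\le Ct^2$, (12) gives

$$J^*(f_\lambda+tv)-J^*(f_\lambda)\le C\varepsilon^*t^2-\varepsilon t/4\qquad(t\ge0).$$

The minimum of the right side is $-c\varepsilon^2/\varepsilon^*$. On the other hand, (12) gives $J^*(f_\lambda+g)-J^*(f_\lambda)\ge-\varepsilon\|g\|_\infty$ for all $g$. Hence $\|f_{\varepsilon,\mathrm Q^*}-f_\lambda\|_\infty\ge c\varepsilon/\varepsilon^*$.

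*Step 5: part (b).* Put $B=s_GN^2/\varphi_0$ and $\mathcal V(g)=\varphi_0\|g\|_2^2+2\lambda\|g\|_H^2$. If $\|g\|_\infty\to0$, then $\mathcal E(g)=(\frac12+o(1))\mathcal V(g)$.

The squared norm of evaluation at $z$ on $\Pi_m\subset L_2(\mu)$ is $\sum_j\sum_{i=1}^m(2i+1)\ell_i(z_j)^2+O(1)$, where $j$ runs over the Gaussian blocks. This is at most $(1+o(1))s_Gm^2$, with asymptotic equality at $z^*$. Lemma 6(a) with $\theta\downarrow1$ therefore gives

$$\|g\|_\infty^2\le(1+o(1))B\,\mathcal V(g)\qquad(g\in H). \tag{14}$$

Lemma 6(b) with $\theta<\theta'<1$ and $\theta\uparrow1$ gives $v\in H$ with $v(z^*)=1$ and $\mathcal V(v)\le(1+o(1))/B$. By (14), $v$ is bounded.

Let $g=f_{\varepsilon,\mathrm Q}-f_\lambda$, and write $\|g\|_\infty=\chi\tau\varepsilon B$. By (a), $\chi$ is bounded and $\|g\|_\infty\to0$. For fixed $t\in(0,1)$, compare $f_\lambda+g$ with $f_\lambda+tg$, using (7) and (12):

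$$\Big(\frac{1-t^2}2+o(1)\Big)\mathcal V(g)\le(1-t+o(1))\,\tau\varepsilon\|g\|_\infty .$$

With (14) and $t\uparrow1$, this gives $\chi\le1+o(1)$. For $\mathrm Q=\mathrm Q^*$, use $J^*(f_\lambda+g)\le J^*(f_\lambda+\tau\varepsilon Bv)$. By (12) and (14), after division by $\tau^2\varepsilon^2B$, this gives $\chi^2/2-\chi\le-1/2+o(1)$. Hence $\chi\to1$. $\square$

Theorems 3 and 5 both follow from the next proposition, which applies in either setting.

**Proposition 8.** *Let $q>0$, $\varepsilon^*\to0$ and $\varepsilon^*\sqrt s=\lambda^{o(1)}$. Suppose that, for each $\theta>0$ and $m=\lfloor\theta N\rfloor$:*

*(N1) every $p\in\Pi_m$ satisfies $\varepsilon^*|p|_\rho\le(\theta^q+o(1))\,\mathbb E\rho(p)$;*

*(N2) some $p\in\Pi_m$ satisfies $\mathbb E\rho(p)=1$, $\|p\|_2\le\lambda^{-o(1)}$ and $\varepsilon^*\tau p(z^*)\ge\theta^q-o(1)$.*

*Let $\varepsilon/\varepsilon^*\to a<\infty$. If $a<1$, then $\sup_{\mathrm Q}\|f_{\varepsilon,\mathrm Q}\|_1=O(1)$. If $a>1$, then $b(\varepsilon,\lambda)=\sqrt s\,\lambda^{-\alpha+o(1)}$ and (4) holds, with $\alpha=1-a^{-1/q}$.*

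*Proof. Upper bounds.* Fix $\theta$ with $a\theta^q<1$, and let $f=f_{\varepsilon,\mathrm Q}$. By (N1) and Lemma 6(a),

$$\varepsilon^*|f|_\rho\le(\theta^q+o(1))\,\mathbb E\rho(f)+\lambda^{\theta/2-o(1)}\|f\|_H. \tag{15}$$

Comparison with $0$ and (7) give $J(f)\le\varepsilon|f|_\rho$. Insert (15), and use (8) with small $\eta$:

$$c\,\mathbb E\rho(f)+\lambda\|f\|_H^2\le C+\lambda^{\theta/2-o(1)}\|f\|_H .$$

Absorbing the last term and using (15) again, we get

$$\|f\|_1+\lambda\|f\|_H^2\le C+\lambda^{\theta-1-o(1)},\qquad \|f\|_\infty\le\sqrt s\,\lambda^{-o(1)}(1+\lambda^{\theta-1}). \tag{16}$$

If $a<1$, we may take $\theta>1$, which proves the first assertion. The case $\varepsilon=0$ also gives $\|f_\lambda\|_\infty\le\sqrt s\,\lambda^{-o(1)}$. If $a>1$, let $\theta\uparrow a^{-1/q}$ to obtain $\|f\|_1\le\lambda^{-\alpha-o(1)}$ and $\|f\|_\infty\le\sqrt s\,\lambda^{-\alpha-o(1)}$.

*Lower bound at $z^*$.* Let $a>1$, $f=f_{\varepsilon,\mathrm Q^*}$ and $a^{-1/q}<\theta<\theta'<1$. By (N2) and Lemma 6(b), there is $v\in H$ with $\mathbb E\rho(v)-\varepsilon\tau v(z^*)\le-c$ and $\|v\|_H^2\le\lambda^{-\theta'-o(1)}$. By (8),

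$$-C-\varepsilon\tau f(z^*)\le J^*(f)\le\min_{t\ge0}J^*(tv)\le\min_{t\ge0}\big(-ct+\lambda^{1-\theta'-o(1)}t^2\big)=-\lambda^{\theta'-1+o(1)}.$$

Letting $\theta'\downarrow a^{-1/q}$ gives $f(z^*)\ge\sqrt s\,\lambda^{-\alpha+o(1)}$. This proves the formula for $b$.

*Lower bound at a typical point.* By (16), $\|f\|_H\le C/\lambda$. So Lemma 6(a) with $\theta=3$ provides $p\in\Pi_m$, $m=\lfloor3N\rfloor$, with $\|f-p\|_\circ\to0$. Lemma 6(c) gives $\|p\|_2\ge\lambda^{-\alpha+o(1)}$. The upper half of (4) follows from the bound on $\|f\|_1$ and Markov's inequality. For the lower half it suffices to show, for every $\eta>0$,

$$\mu\big(|p|\le\lambda^\eta\|p\|_2\big)\to0. \tag{17}$$

Normalize $\|p\|_2=1$, and write $p=\bar p+\sum p_j$ with centred $p_j$. After passing to subsequences, there are two cases.

Suppose first that some $j$ has $\|p_j\|_\infty\ge\lambda^{\eta/2}$. Whatever the other blocks are, $p$ then has supremum norm at least $\lambda^{\eta/2}/2$ as a function of $x_j$. The Remez inequality of Brudnyi and Ganzburg (1973) states that $\|g\|_\infty\le(4d_j/\mu(E))^m\sup_E|g|$ for polynomials $g$ of degree at most $m$ and measurable $E\subset\mathcal X_j$. Hence each section of the set in (17) has measure at most $4d_j(2\lambda^{\eta/2})^{1/m}\le CN^{-\eta/6}$, which tends to zero.

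Otherwise $\max_j\|p_j\|_\infty\to0$, and we may assume $\bar p\to p_\infty$. Under $\mu$ the $p_j$ are independent. By Lindeberg's theorem, $p$ converges in law to the possibly degenerate normal distribution with mean $p_\infty$ and variance $1-p_\infty^2$. This distribution has no atom at $0$, so (17) holds again. $\square$

*Proof of Theorem 3.* Here $s$ is fixed and $q=2d$. Lemma 7(a), (10) and Jensen's inequality give (N1). Lemma 7(b) gives (N2) after rescaling. Proposition 8 now settles $a<\infty$. For $a=\infty$, the two lower-bound arguments apply unchanged with arbitrary $0<\theta<\theta'<1$, and (1) supplies all the upper bounds needed. $\square$

*Proof of Theorem 4.* Let $\hat f$ and $f$ be the two SVMs in (5), and put $g=\hat f-f$. Adding the strong convexity inequalities of the two objectives gives

$$2\lambda_n\|g\|_H^2\le(1-\varepsilon)\int_0^1\!\!\int\big(1_{\{y\le f(x)+tg(x)\}}-\tau\big)g(x)\,d(\mathrm P-\mathbb D_n)\,dt .$$

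By (1), $\|f+tg\|_H\le n$ for large $n$. Hence $\|g\|_H\le\Delta_n/\lambda_n$, where

$$\Delta_n=\sup_{\|u\|_H\le n,\ \|v\|_H\le1}\Big|\int\big(1_{\{y\le u(x)\}}-\tau\big)v(x)\,d(\mathrm P-\mathbb D_n)\Big|.$$

Apply Lemma 6(a) with $\lambda=1/n$ and $\theta=5$. Both balls lie within uniform distance $o(1/n)$ of a supremum-norm ball of radius $Cn$ in a space of dimension at most $C(\log n)^d$. By a volume comparison, they contain uniform $1/n$-nets with at most $\exp(C(\log n)^{d+1})$ elements.

Replacing $u,v$ by nearby net points $u',v'$ changes the integrand by at most $1/n+C1_{\{|y-u'(x)|\le1/n\}}$. This indicator has $\mathrm P$-mean at most $2C_0/n$. Apply Hoeffding's inequality to all net integrands and all these indicators. The union bound and the Borel–Cantelli lemma give $\Delta_n=O(n^{-1/2}(\log n)^{(d+1)/2})$ almost surely, which proves (5).

For (a) and (b), take $\varepsilon=n'/(n+n')$ and let $\mathrm Q$ be the empirical distribution of the added points. Then $\varepsilon/\varepsilon^*\to a$, and Theorems 2 and 3 apply. $\square$

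It remains to find the Nikolskii constant of additive polynomials in many variables.

**Lemma 9.** *In the setting of Theorem 5, let $\Gamma=\max_{0\ne p\in\Pi_m}\|p\|_\infty/\|p\|_1$. As $m\to\infty$,*

$$\Gamma\sim\kappa_1m^2\quad\text{if }s/m^2\to0,\qquad\qquad\Gamma\sim\sqrt{\pi/2}\;m\sqrt s\quad\text{if }s/m^2\to\infty .$$

*In both cases there are nonzero $p\in\Pi_m$ with $p(\mathbf 1)\sim\Gamma\|p\|_1$ and $\|p\|_2\le Cm^2\|p\|_1$.*

*Proof.* The operator $S_z$ preserves $\Pi_m$ and is a contraction on $L_1(\mu)$, so $\Gamma=\max p(\mathbf 1)/\|p\|_1$. Write $p=\bar p+\sum p_j$ with centred $p_j$, and note that $|\bar p|\le\|p\|_1$. We first show that, for centred functions $r_j(x_j)$,

$$\sum_j\mathbb E|r_jp_j|\le C\|r\|\,\|p\|_1,\qquad\text{where }\|r\|=\max_j\|r_j\|_\infty+\Big(\sum_j\|r_j\|_2^2\Big)^{1/2}. \tag{18}$$

This is a special case of Fefferman's martingale inequality, and it has a short direct proof. Assume $\|r\|=1$ and $p\ne\bar p$. Put $S=(\sum p_j^2)^{1/2}$ and $t=2\mathbb ES$. Symmetrization and Khintchine's inequality give $t\le C\|p\|_1$. The event $\{\sum_{i\ne j}p_i^2\le t^2\}$ is independent of $p_j$ and has probability at least $1/2$. Therefore

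$$t=2\sum_j\mathbb E\frac{p_j^2}{S}\ge\sum_j\mathbb E\frac{p_j^2}{t+|p_j|}.$$

Let $A$ be the left side of (18). The Cauchy–Schwarz inequality gives $A^2\le t\sum_j\mathbb E[r_j^2(t+|p_j|)]\le t(t+A)$. So $A\le2t$, and (18) follows.

*The case $s/m^2\to0$.* An extremal polynomial in one variable gives the lower bound and, by (6), the last assertion. For the upper bound, Lemma 7(a) in one variable provides $h$ which represents evaluation at $1$, with $|h|\le M=(1+\eta)\kappa_1m^2$ and $\mathbb Eh^2\le C_\eta m^2$. Then $G=1+\sum_j(h(X_j)-1)$ satisfies $\mathbb E[Gp]=p(\mathbf 1)$.

Write $G=G_0+R$, where $G_0$ is $G$ clipped to $[-M,M]$. For every $j$,

$$|R|\le|G-h(X_j)|=\Big|\sum_{i\ne j}(h(X_i)-1)\Big|.$$

The right side is independent of $X_j$ and has second moment at most $C_\eta m^2s$. The functions $r_j=\mathbb E[R\mid X_j]-\mathbb ER$ are projections of $R$ onto mutually orthogonal spaces. Hence $|\mathbb ER|+\|r\|\le C_\eta m\sqrt s$. By (18),

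$$p(\mathbf 1)=\mathbb E[G_0p]+\bar p\,\mathbb ER+\sum_j\mathbb E[r_jp_j]\le\big(M+C_\eta m\sqrt s\big)\|p\|_1 .$$

Since $m\sqrt s=o(m^2)$ and $\eta$ is arbitrary, $\Gamma\sim\kappa_1m^2$.

*The case $s/m^2\to\infty$.* Put $\nu=(m+1)^2-1$, $\sigma=\sqrt{s\nu}$, and

$$\xi_j=\frac1\sigma\sum_{i=1}^m(2i+1)\ell_i(X_j),\qquad Z=\sum_j\xi_j\in\Pi_m .$$

Then $\mathbb E[\xi_jp_j]=p_j(1)/\sigma$, $\mathbb EZ^2=1$, $Z(\mathbf 1)=\sigma$ and $\xi_j^2\le\nu/s\to0$. So $Z$ converges in law to a standard normal variable $\zeta$, and $\|Z\|_1\to\sqrt{2/\pi}$. The choice $p=Z$ gives the lower bound and the last assertion.

For the upper bound, fix $\eta>0$ and let $\varphi(t)=\tanh(t/\eta)$. Then $\mathbb E\varphi(Z)\to0$, and

$$\beta:=\mathbb E\varphi'(Z-\xi_1)\to\mathbb E\varphi'(\zeta)=\mathbb E[\zeta\varphi(\zeta)].$$

Taylor's formula gives $\mathbb E[\varphi(Z)\mid X_j]=\mathbb E\varphi(Z-\xi_j)+\beta\xi_j+O(\xi_j^2)$. Hence the centred functions $r_j=\mathbb E[\varphi(Z)\mid X_j]-\mathbb E\varphi(Z)-\beta\xi_j$ satisfy $|r_j|\le C(\xi_j^2+\mathbb E\xi_j^2)$. As $\sum_j\mathbb E\xi_j^4\le\nu/s$, we have $\|r\|\to0$. By (18),

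$$\|p\|_1\ge\mathbb E[\varphi(Z)p]=\frac\beta\sigma\big(p(\mathbf 1)-\bar p\big)+o(1)\|p\|_1 .$$

Thus $\Gamma\le(1+o(1))\sigma/\mathbb E[\zeta\varphi(\zeta)]$. Finally, $\mathbb E[\zeta\varphi(\zeta)]\to\sqrt{2/\pi}$ as $\eta\to0$. $\square$

*Proof of Theorem 5.* For $\tau=1/2$ we have $|p|_\rho=\|p\|_\infty/2$ and $\mathbb E\rho(p)=\|p\|_1/2$. With $m=\lfloor\theta N\rfloor$, Lemma 9 gives $\varepsilon^*\Gamma\to\theta^q$, and hence (N1) and (N2). In both cases $\varepsilon^*\sqrt s$ lies between $cN^{-2}$ and $CN^{-1}$. Proposition 8 completes the proof. $\square$

## References

Arestov, V. and Deikalova, M. (2015). Nikol'skii inequality between the uniform norm and $L_q$-norm with ultraspherical weight of algebraic polynomials on an interval. *Comput. Methods Funct. Theory* 15, 689–708.

Bagby, T., Bos, L. and Levenberg, N. (2002). Multivariate simultaneous approximation. *Constr. Approx.* 18, 569–577.

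Benyamini, Y., Kroó, A. and Pinkus, A. (2012). $L^1$-approximation and finding solutions with small support. *Constr. Approx.* 36, 399–431.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7, 345–356.

Christmann, A. and Hable, R. (2010). Support vector machines for additive models: consistency and robustness. arXiv:1007.4062.

Christmann, A. and Steinwart, I. (2007). Consistency and robustness of kernel-based regression in convex risk minimization. *Bernoulli* 13, 799–819.

Christmann, A., Van Messem, A. and Steinwart, I. (2009). On consistency and robustness properties of support vector machines for heavy-tailed distributions. *Stat. Interface* 2, 311–327.

Christmann, A. and Zhou, D.-X. (2016). Learning rates for the risk of kernel-based quantile regression estimators in additive models. *Anal. Appl.* 14, 449–477.

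Dai, F., Gorbachev, D. and Tikhonov, S. (2019). Estimates of the asymptotic Nikolskii constants for spherical polynomials. arXiv:1907.03832.

Hable, R. and Christmann, A. (2011). On qualitative robustness of support vector machines. *J. Multivariate Anal.* 102, 993–1007.

He, X., Jurečková, J., Koenker, R. and Portnoy, S. (1990). Tail behavior of regression estimators and their breakdown points. *Econometrica* 58, 1195–1214.

Kanamori, T., Fujiwara, S. and Takeda, A. (2014). Breakdown point of robust support vector machine. arXiv:1409.0934.

Kane, D., Karmalkar, S. and Price, E. (2017). Robust polynomial regression up to the information theoretic limit. arXiv:1708.03257.

Köhler, H. and Christmann, A. (2022). Total stability of SVMs and localized SVMs. *J. Mach. Learn. Res.* 23.

Kühn, T. (2011). Covering numbers of Gaussian reproducing kernel Hilbert spaces. *J. Complexity* 27, 489–499.

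Mizera, I. and Müller, C. H. (1999). Breakdown points and variation exponents of robust M-estimators in linear models. *Ann. Statist.* 27, 1164–1177.

Steinwart, I., Hush, D. and Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory* 52, 4635–4643.
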